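\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Sharp conditioning and complexity of\\ maximal entropy in the moment body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

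\begin{abstract}
The density matrix of size $n$ with prescribed moments and maximal entropy is found by minimizing a
log-partition function. For whitened data and a target at distance $\delta$ from the boundary of the
moment body, Henrion proved that the gradient method reaches accuracy $\epsilon$ in about
$n^{1+\sqrt2/\delta}\log(1/\epsilon)$ steps. We lower this exponent for every $\delta$, and we show
that its exact worst-case value is $\frac12(1+\sqrt{\delta^{-2}-2})$ when $\delta<1/\sqrt6$. We then
prove that the growth of the exponent is caused by only a few eigenvalues of the Hessian. This yields a
method which needs $\sqrt n\,\mathrm{polylog}(n)\log(1/\epsilon)$ gradient evaluations for every fixed
margin, and even for all $\delta\ge4/\log n$. No algorithm accessing the data through the linear map
and its adjoint can improve the exponent $1/2$. Once the margin is below a small multiple of
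$1/\log n$, the complexity at high accuracy jumps to $\min\{n/\delta^2,n^2\}$, up to logarithmic
factors.
\end{abstract}

\section{Introduction}

Measuring $m$ observables on all density matrices of size $n$ produces a compact convex subset of
$\R^m$, the moment body. Each interior point $\bb$ of this set comes from exactly one density matrix of
maximal entropy. This matrix is a Gibbs state, whose parameters minimize a smooth convex log-partition
function $f$. Computing it is a basic task in quantum state estimation, and it certifies that $\bb$
belongs to the moment body.

Henrion \cite{h25} studied this problem after centering and orthonormalizing the observables. With
$\delta$ the distance from $\bb$ to the boundary, he proved that $f$ is $\frac12$-smooth, and strongly
convex with modulus $n^{-1-\sqrt2/\delta}$ on the sublevel set of the origin. He deduced that the
gradient method finds $\by$ with $\|\nabla f(\by)\|\le\epsilon$ in
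$n^{1+\sqrt2/\delta}\log(\sqrt{\log n}/\epsilon)$ steps \cite[Thms.~3--5]{h25}. The degree of this
polynomial in $n$ is at least $3$, and it is unbounded as $\delta\to0$. We ask what the true degree is,
and whether it must depend on the margin at all.

General methods give partial answers. Acceleration halves the exponent. Cutting plane methods, applied
to classical maximum entropy problems in \cite{sv14,sv19}, can work with about $m\log(1/\epsilon)$
gradients, but $m$ can be of order $n$ at fixed margin. The rates in \cite{cl25,lmpw25} depend little
on the dimension but are polynomial in $1/\epsilon$. So is the accelerated rate of \cite{n12}, which is
here of order $(\delta\epsilon)^{-1/2}$ up to logarithms. For local Hamiltonians at fixed temperature,
strong convexity and linear rates are proved in \cite{aaks21,gjw24}, under locality assumptions that
are absent here. Finally, if any density matrix with moments close to $\bb$ is acceptable, conditional
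gradient methods find one in $O(\delta^{-2}\log(1/\epsilon))$ steps \cite{bt04}, see also \cite{k19}.
They return neither the Gibbs state nor its parameters. Our upper and lower bounds concern the task
analyzed in \cite{h25}, which is to make $\nabla f$ small.

Define
\begin{equation}\label{tau}
\boxed{\tau=\tau(\delta):=\tfrac12\Bigl(1+\sqrt{\max\{1,\delta^{-2}-2\}}\Bigr).}
\end{equation}
For small $\delta$ this is about $2\sqrt2$ times smaller than $1+\sqrt2/\delta$. The following table
summarizes our results at fixed margin, omitting powers of $\log n$ and $\log(1/\epsilon)$. The lower
bounds on step counts hold when $\epsilon$ is a suitable inverse power of $n$.
\begin{center}\small
\begin{tabular}{llll}
\toprule
& known & this paper & lower bound\\
\midrule
inverse convexity modulus & $n^{1+\sqrt2/\delta}$ & $n^{1/\delta}$ &
$n^{1/\delta-\sqrt2}$ if $\delta\le1/4$\\
steps of the gradient method & $n^{1+\sqrt2/\delta}$ & $n^{\tau}$ &
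$n^{\tau}$ if $\delta<1/\sqrt6$\\
gradients, best method & $\min\{m,n^{1/2+1/(\sqrt2\delta)}\}$ & $n^{1/2}$ &
$n^{1/2}$ if $\delta\le1/30$\\
\bottomrule
\end{tabular}
\end{center}
The last line remains valid down to $\delta=4/\log n$. For $\delta\le1/(350\log n)$ we show that the
complexity is instead $\min\{n/\delta^2,n^2\}$.

The proof in \cite{h25} bounds the curvature by the smallest eigenvalue of the Gibbs state. We use the
fact that a direction can be flat only if its observable is almost entirely supported on the
eigenvectors of very small weight. After whitening there are few such eigenvectors, and the margin
limits how small their weights can be. These geometric estimates are the main new ingredient. The
optimization tools that we combine with them are classical, and they are credited where they appear.

\subsection{Outline}

Section~\ref{sec:body} recalls what we need about the moment body and the log-partition function.
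Section~\ref{sec:geom} locates and counts the flat directions, and bounds the partition function.
Section~\ref{sec:refined} estimates the smallest curvature, on the sublevel set and at the minimizer.
Section~\ref{sec:conv} gives the exact exponent of the gradient method and describes the faster method.
Section~\ref{sec:lower} proves lower bounds for arbitrary algorithms.

\subsection{Notations}

We write $\S^n$ for the real symmetric matrices of size $n$, and $\S^n_1$ for those which are positive
semidefinite with trace one. For $H\in\S^n$ we let $\exp_1H:=\exp H/\Tr\exp H$, and we denote by
$H^0:=H-\frac1n(\Tr H)I$ the traceless part. The Euclidean, Frobenius and operator norms are
$\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The letters $C,c$ stand for positive absolute
constants which may change between occurrences. The accuracy satisfies $0<\epsilon\le\frac12$, and
arithmetic is exact.

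\section{The moment body and the log-partition function}\label{sec:body}

Given $A_1,\dots,A_m\in\S^n$, let $\mathcal A(X):=(\Tr(A_iX))_i$ and $A(\by):=\sum_iy_iA_i$. The moment
body is $\mathscr M:=\mathcal A(\S^n_1)$. For a target $\bb\in\R^m$ define
\[
\boxed{f(\by):=\log Z(\by)-\bb^T\by,\qquad Z(\by):=\Tr\exp A(\by),}
\]
and $X(\by):=\exp_1A(\by)$, so that $\nabla f(\by)=\mathcal A(X(\by))-\bb$. We work under the
hypotheses of \cite[Thms.~4 and 5]{h25}, leaving aside the case $n=2$.

\begin{assumption}\label{ass}
We have $n\ge3$, the matrices $A_i$ are traceless and orthonormal, and $\mathscr M$ contains the ball
of radius $\delta>0$ centered at $\bb$.
\end{assumption}

In terms of the support function of $\mathscr M$, the last condition reads
\begin{equation}\label{margin}
\lambda_{\max}(A(\bv))-\bb^T\bv\ge\delta\|\bv\|\qquad\forall\,\bv\in\R^m.
\end{equation}
Adding the inequalities for $\pm\bv$, and using $\|A(\bv)\|_F=\|\bv\|$, we get
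\begin{equation}\label{spread}
2\delta\|\bv\|\le\lambda_{\max}(A(\bv))-\lambda_{\min}(A(\bv))\le\sqrt2\|\bv\|.
\end{equation}
In particular $\delta\le1/\sqrt2$, and $\mathscr M$ has diameter at most $\sqrt2$. Let
\[
R:=\frac{\log n}{\delta}\ge\sqrt2,\qquad \mathscr S:=\{\by:f(\by)\le f(0)=\log n\}.
\]
Whenever a point $\by$ and a direction $\bv$ are fixed, we write $H:=A(\by)$, we denote its
eigenvalues by $\mu_1\ge\dots\ge\mu_n$, and we set
\[
p_i:=\frac{e^{\mu_i}}{Z(\by)},\qquad \gamma:=\mu_1-\bb^T\by,\qquad
W:=A(\bv)-\Tr(A(\bv)X(\by))\,I.
\]
By \eqref{margin},
\begin{equation}\label{gap}
\delta\|\by\|\le\gamma\le f(\by),
\end{equation}
so that $\|\by\|\le R$ on $\mathscr S$.

\begin{lemma}[{\cite[Sects.~3, 4 and 6]{h25}}]\label{known}
Function $f$ is strictly convex and has a unique minimizer $\by^*$. In an eigenbasis of $H$,
\begin{equation}\label{hess}
\bv^T\nabla^2f(\by)\bv=\sum_{i,j}\ell(p_i,p_j)W_{ij}^2,\qquad
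\ell(p,q):=\int_0^1p^sq^{1-s}\,ds.
\end{equation}
Moreover $\nabla^2f\preceq\frac12I$ on $\R^m$, and
$\nabla^2f\succeq n^{-1-\sqrt2/\delta}I\succeq e^{-3R}I$ on $\mathscr S$.
\end{lemma}

With $\Delta(\by):=f(\by)-f(\by^*)$, smoothness gives
\begin{equation}\label{descent}
f(\by-2\nabla f(\by))\le f(\by)-\|\nabla f(\by)\|^2,\qquad \|\nabla f(\by)\|^2\le\Delta(\by).
\end{equation}
We also need to compare $f$ with its quadratic models. The next estimates express that $f$ is
self-concordant-like along lines, in the sense of Bach \cite{b10}. For the quantum log-partition
function this property is stated in \cite[Lem.~2]{lc19}. We derive it from Stahl's theorem.

\begin{lemma}\label{lines}
For all $\by,\bh\in\R^m$,
\[
f(\by+\bh)-f(\by)-\nabla f(\by)^T\bh\ \ge\ \frac{\bh^T\nabla^2f(\by)\bh}{2+\sqrt2\|\bh\|}.
\]
If $\|\bh\|\le\frac12$, the left-hand side is at most $\bh^T\nabla^2f(\by)\bh$.
\end{lemma}

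\begin{proof}
Stahl \cite{s13} proved that for $H,V\in\S^n$ there is a positive measure on
$[\lambda_{\min}(V),\lambda_{\max}(V)]$ whose moment generating function is $t\mapsto\Tr\exp(H+tV)$.
Take $V=A(\bh)$ and $\varphi(t):=f(\by+t\bh)$. Then $\varphi''(t)$ and $\varphi'''(t)$ are the second
and third central moments of a probability measure on an interval of length at most
$w:=\sqrt2\|\bh\|$. Hence
\begin{equation}\label{third}
|\varphi'''|\le w\varphi'',
\end{equation}
and $e^{-wt}\varphi''(0)\le\varphi''(t)\le e^{wt}\varphi''(0)$ for $t\ge0$. The left-hand side in the
statement equals $\int_0^1(1-t)\varphi''(t)dt$. It remains to note that
$\int_0^1(1-t)e^{-wt}dt\ge1/(2+w)$, which is equivalent to $(2+w)e^{-w}\ge2-w$, and that
$\int_0^1(1-t)e^{wt}dt\le e-2<1$ for $w\le1$.
\end{proof}

\section{Geometric analysis}\label{sec:geom}

\subsection{Flat directions}

\begin{lemma}[Localization]\label{local}
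Let $\by\in\mathscr S$ and $\theta\in\R$, and let $\Pi$ be the spectral projector of $H$ for the
eigenvalues smaller than $\theta$. Then for every $\bv$,
\[
\bv^T\nabla^2f(\by)\bv\ \ge\ \frac{e^\theta}{3R\,Z(\by)}\,\|W-\Pi W\Pi\|_F^2.
\]
\end{lemma}

\begin{proof}
If $u:=\mu_i-\mu_j\ge0$, then $u\le\sqrt2R$ and
\[
\ell(p_i,p_j)=p_i\int_0^1e^{-us}ds\ge\frac{p_i}{1+u}\ge\frac{p_i}{3R}.
\]
Now keep in \eqref{hess} only the pairs with $\max\{\mu_i,\mu_j\}\ge\theta$.
\end{proof}

\begin{lemma}[Few flat directions]\label{few}
For $\by\in\mathscr S$, at most $R^4$ eigenvalues of $\nabla^2f(\by)$ are smaller than
$1/(9R\,Z(\by))$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{local} with $\theta=-1$. Since $\|H\|_F\le R$, the rank $d$ of $\Pi$ is at most $R^2$.
The equation $\Pi W\Pi=0$ imposes at most $d(d+1)/2\le R^4$ linear conditions on $\bv$. When they hold,
$\|W-\Pi W\Pi\|_F\ge\|W^0\|_F=\|\bv\|$. As $3e<9$, the min-max principle gives the claim.
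\end{proof}

\subsection{The partition function}

On $\mathscr S$ the obvious bound on $Z$ is $n^{1+1/\delta}$. We now remove the margin from the
exponent of $n$ at all points where $f$ is radially non-increasing, in particular at $\by^*$. Let
\begin{equation}\label{Lambda}
\Lambda:=\frac{16n}{\delta}+\frac{32R^4}{\delta^2}+e^{4/\delta}
\ \le\ C\Bigl(\frac n\delta+e^{4/\delta}\Bigr),
\end{equation}
where the inequality follows from $2R^4/\delta^2\le\log^8n+\delta^{-12}$.

\begin{lemma}\label{partition}
If $\by^T\nabla f(\by)\le0$, then $\by\in\mathscr S$ and $Z(\by)\le\Lambda$.
\end{lemma}

\begin{proof}
Convexity gives $f(\by)\le f(0)$. Write $Z:=Z(\by)$, which is at least $n$ because $H$ is traceless.
The case $\by=0$ is clear, so let $r:=\|\by\|\in(0,R]$. The hypothesis reads
$\sum_ip_i\mu_i\le\bb^T\by$, so that by \eqref{gap},
\begin{equation}\label{radial}
\delta r\le\sum_ip_i(\mu_1-\mu_i).
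\end{equation}
Let $\mathcal I:=\{i:\mu_i\ge\frac12\log Z\}$, a set with at most $4r^2/\log^2Z$ elements. If it is
nonempty, it contains the index $1$, and the conditional probabilities
$p_i':=p_i/\sum_{j\in\mathcal I}p_j$ satisfy $p_i\le p_i'\le e^{\mu_i-\mu_1}$. Therefore
\[
\sum_{i\in\mathcal I}p_i(\mu_1-\mu_i)\le-\sum_{i\in\mathcal I}p_i'\log p_i'
\le\log|\mathcal I|\le\sqrt{|\mathcal I|}\le\frac{2r}{\log Z}.
\]
For $i\notin\mathcal I$ we have $e^{\mu_i}\le e+\mu_i^2\sqrt Z$, as seen by treating $\mu_i\le1$ and
$\mu_i>1$ separately. Also $\mu_1-\mu_i\le\sqrt2r$. Substituting in \eqref{radial} and dividing by $r$,
\[
\delta\le\frac2{\log Z}+\frac{\sqrt2\,e\,n}{Z}+\frac{\sqrt2R^2}{\sqrt Z}.
\]
If $Z>\Lambda$, these three terms are smaller than $\delta/2$, $\delta/4$ and $\delta/4$, a
contradiction.
\end{proof}

At fixed margin, Lemmas~\ref{few} and~\ref{partition} show that all but $O(\log^4n)$ eigenvalues of
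$\nabla^2f(\by^*)$ are at least of order $1/(n\log n)$.

\section{Refined geometric analysis}\label{sec:refined}

We turn to the remaining eigenvalues. The two proofs in this section follow the same plan. Along a very
flat direction one can travel far without increasing $\lambda_{\max}(A(\by))$ much, and this
contradicts \eqref{margin}.

\subsection{Strong convexity}

\begin{theorem}[sublevel set]\label{sublevel}
Function $f$ is $\alpha$-strongly convex on $\mathscr S$, with
\[
\boxed{1/\alpha\le(Cn)^{1/\delta}\log^3n.}
\]
\end{theorem}

\begin{proof}
Fix $\by\in\mathscr S$ and a unit vector $\bv$. Let $L:=(1+\frac1n)\gamma/\delta+2$, so that $L\le3R$.
Let $\Pi$ be the projector of Lemma~\ref{local} for $\theta=\mu_1-L$, and set $U:=\Pi W\Pi$ and
$\eta:=\|W-U\|_F$. We claim that $\eta\ge\delta^2/(4L)$.

Suppose not. By \eqref{spread} we have $\|W\|_{\rm op}\ge\delta$, hence $\|U\|_{\rm op}\ge\delta/2$.
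Thus $x:=L/\|U\|_{\rm op}$ satisfies $x\eta\le\delta/2$. By the choice of $\Pi$ we have
$H\pm xU\preceq\mu_1I$, and so $\lambda_{\max}(H\pm xW)\le\mu_1+\delta/2$. When we average
\eqref{margin} at the two points $\by\pm x\bv$, the terms linear in $x$ cancel, and we obtain
\begin{equation}\label{avg}
\max\{\|\by\|,x\}\le\tfrac12\bigl(\|\by+x\bv\|+\|\by-x\bv\|\bigr)\le\gamma/\delta+\tfrac12.
\end{equation}
Now suppose that a matrix $K\in\S^n$ has one eigenvalue at distance at least $L$ from the mean of
$k\ge n/2$ other eigenvalues. Pairing these eigenvalues with $(1,-\frac1k,\dots,-\frac1k)$ gives
\[
L\le\sqrt{1+1/k}\,\|K^0\|_F\le(1+\tfrac1n)\|K^0\|_F.
\]
If $\Pi$ has rank at least $n/2$, this applies to $K=H$, for which $\|K^0\|_F=\|\by\|$. Otherwise it
applies to $K=xU$, which has an eigenvalue $\pm L$ and a kernel of dimension at least $n/2$, and for
which $\|K^0\|_F\le x+x\eta$. In both cases \eqref{avg} yields
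$L\le(1+\frac1n)(\gamma/\delta+1)<L$. This proves the claim.

Since $\log Z(\by)-\mu_1=f(\by)-\gamma$ and $\gamma\le f(\by)\le\log n$, we have
\[
\log Z(\by)-\theta\le\log n+\Bigl(\frac{1+1/n}{\delta}-1\Bigr)\gamma+2\le(1+\tfrac1n)R+2.
\]
Lemma~\ref{local} then gives $1/\alpha\le CR^3\delta^{-4}e^{R}e^{R/n}$. Finally $e^R=n^{1/\delta}$ and
$\delta^{-7}e^{R/n}\le C^{1/\delta}$.
\end{proof}

In the examples we compute margins as follows. If $F=\lambda_{\max}(A(\bv))I-A(\bv)$ and $X\in\S^n_1$,
the supporting hyperplane of $\mathscr M$ with normal $\bv$ lies at distance $\Tr(FX)/\|F^0\|_F$ from
$\mathcal A(X)$.

\begin{example}\label{ex:sub}
The coefficient of $1/\delta$ in the exponent of $n$ cannot be lowered. Let $\delta\le1/4$ and let $n$
be large. Let $A_1,A_2$ be an orthonormal basis of the span of $E_{11}^0,E_{22}^0$, where $E_{ii}$ are
the diagonal matrix units. Then $\mathscr M$ is a triangle, whose sides are given by $F=E_{11}$,
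$E_{22}$ and $I-E_{11}-E_{22}$, with $\|F^0\|_F$ at most $1$, $1$ and $\sqrt2$. Hence
\[
\bb:=\mathcal A\bigl(\diag(1-\delta-\sqrt2\delta,\ \delta,\ \sqrt2\delta,\ 0,\dots,0)\bigr)
\]
satisfies Assumption~\ref{ass}. Define $L>0$ by $e^L=3^{-1/\delta}n^{1/\delta-\sqrt2}$, and $\by$ by
$A(\by)=-\diag(0,L,\log n,\dots,\log n)^0$. Then
$f(\by)\le\log3+\delta L+\sqrt2\delta\log n=\log n$. The curvature at $\by$ in the unit direction
corresponding to $E_{22}^0$ is $\frac n{n-1}p_2(1-p_2)\le2e^{-L}$.
\end{example}

\subsection{Curvature at the minimizer}

Let $\alpha^*:=\lambda_{\min}(\nabla^2f(\by^*))$. We shall see that this number governs the gradient
method. It obeys a much better bound than $\alpha$.

\begin{theorem}[minimizer]\label{minimizer}
With $\tau$ as in \eqref{tau},
\[
\boxed{1/\alpha^*\le\Bigl(\frac{Cn}{\log n}\Bigr)^{\tau}\log^4n.}
\]
\end{theorem}

\begin{proof}
Take $\by=\by^*$ and a unit vector $\bv$. Then $W=A(\bv)-(\bb^T\bv)I$. Moreover
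$\bb^T\by^*=\sum_ip_i\mu_i\ge0$, because $p_i$ increases with $\mu_i$ and $\sum_i\mu_i=0$. Hence
$0\le\gamma\le\mu_1$. With $u_i:=\mu_1-\mu_i$, the identity $\gamma=\sum_ip_iu_i$ can be rewritten as
\[
\gamma=\sum_{i\ge2}(u_i-\gamma)e^{-u_i}\le ne^{-\gamma-1}.
\]
The increasing function $te^t$ is at least $(1-1/e)n>n/e$ at $t=\log(n/\log n)$. Therefore
\begin{equation}\label{gammabound}
e^\gamma\le n/\log n.
\end{equation}
Let $s:=(\tau-1)\gamma+4/\delta$, let $\Pi$ be the projector of Lemma~\ref{local} for $\theta=-s$, and
set $U:=\Pi W\Pi$ and $\eta:=\|W-U\|_F$. We claim that $\eta\ge\delta/(4R)$. Suppose not.

\smallskip\noindent{\bf A matrix of small norm.}
The numbers $x$ such that $H+xU\preceq\mu_1I$ form a closed interval with $0$ in its interior. On this
interval, \eqref{margin} gives
\[
\delta\|\by^*+x\bv\|\le\gamma+|x|\eta.
\]
Since $\delta\|\by^*\|\le\gamma$ and $\eta\le\delta/2$, we get $|x|\le4\gamma/\delta\le4R$, and then
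$|x|\eta\le\delta$. So the interval is bounded, say $[x_-,x_+]$. After changing the sign of $\bv$ if
necessary, $x_+\ge|x_-|$. The matrix $K:=H+x_+U$ satisfies
\begin{equation}\label{Knorm}
\|K^0\|_F\le\|\by^*+x_+\bv\|+x_+\eta\le\gamma/\delta+2\le(\gamma+1.5)/\delta.
\end{equation}
Its trace is small as well. The rank $d$ of $\Pi$ satisfies $d\le R^2/s^2\le\frac1{16}\log^2n\le n/2$.
From
\[
(\Tr U)^2\le d\|U\|_F^2=d\|U^0\|_F^2+\tfrac dn(\Tr U)^2,\qquad\|U^0\|_F\le1+\eta\le2,
\]
we deduce $(\Tr U)^2\le8d\le\frac12\log^2n$. As $\log^2n\le4n/e^2$, it follows that
\begin{equation}\label{Ktrace}
\sqrt3\,\frac{|\Tr K|}{n}\le\frac{4\sqrt3\,R\log n}{\sqrt2\,n}\le\frac{2.7}{\delta}.
\end{equation}

\smallskip\noindent{\bf Three large eigenvalues.}
The matrices $H+xU$ are block diagonal with respect to the kernel and the range of $\Pi$. The first
block does not depend on $x$ and has the eigenvalue $\mu_1$. The second block has the eigenvalue
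$\mu_1$ at both endpoints $x_\pm$. Hence $\mu_1$ is an eigenvalue of $K$ of multiplicity at least two.
Let $\bw$ be a unit eigenvector of the second block at $x_-$, for the eigenvalue $\mu_1$. The affine
function $x\mapsto\bw^T(H+xU)\bw$ equals $\mu_1$ at $x_-$ and is smaller than $-s$ at $0$. Since
$x_+\ge|x_-|$, it is smaller than $-2s-\mu_1$ at $x_+$. So $K$ also has an eigenvalue below
$-2s-\mu_1$. Subtracting $\frac1n\Tr K$ from these three eigenvalues, and using \eqref{Knorm} and
\eqref{Ktrace}, we find
\[
\sqrt{2\mu_1^2+(2s+\mu_1)^2}\le(\gamma+4.2)/\delta.
\]
On the other hand, the vector $(1,1,2\tau-1)$ has norm $N=\max\{\sqrt3,1/\delta\}$, and
$(2\tau-1)/N\ge1/\sqrt3$. We have $\mu_1\ge\gamma$ and $2s+\mu_1\ge(2\tau-1)\gamma+8/\delta$, so the
Cauchy-Schwarz inequality gives
\[
\sqrt{2\mu_1^2+(2s+\mu_1)^2}\ge\frac{2\mu_1+(2\tau-1)(2s+\mu_1)}{N}
\ge N\gamma+\frac{8}{\sqrt3\,\delta}\ge\frac{\gamma+4.6}{\delta}.
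\]
This contradiction proves the claim.

\smallskip\noindent{\bf Conclusion.}
Lemmas~\ref{local} and~\ref{partition}, together with \eqref{gammabound}, yield
\[
1/\alpha^*\le48R^3\delta^{-2}\Lambda e^s\le C^{1/\delta}\,n\log^3n\,(n/\log n)^{\tau-1}.
\]
The statement follows because $1/\delta\le N\le2\tau$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

\subsection{The gradient method}

We consider the same iteration as \cite{h25}, namely
\begin{equation}\label{gd}
\by_{k+1}=\by_k-2\nabla f(\by_k).
\end{equation}

\begin{theorem}[exact exponent of the gradient method]\label{gradient}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\by_0\in\R^m$ and $f_0:=\max\{f(\by_0),\log n\}$. Then
$\|\nabla f(\by_k)\|\le\epsilon$ as soon as
\[
\boxed{k\ge\Bigl(\frac{Cn}{\log n}\Bigr)^{\tau}f_0\,\log^4n\,\log\frac{f_0}{\epsilon^2}.}
\]
\item[(ii)] Let $\delta<1/\sqrt6$, and let $n$ be large enough in terms of $\delta$. There are diagonal
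data with $m=2$ satisfying Assumption~\ref{ass} such that, starting from $\by_0=0$, we have
$\|\nabla f(\by_k)\|>n^{-\tau-1}$ for all $k\le(cn/\log n)^\tau$.
\end{enumerate}
\end{theorem}

Note that the bound in (i) is nearly linear in $f(\by_0)$, whereas the bound of \cite[Thm.~5]{h25} is
exponential in $f(\by_0)$.

\begin{proof}
(i) By \eqref{gap} and \eqref{descent}, the iterates and $\by^*$ have norm at most $f_0/\delta$.
Lemma~\ref{lines} at the point $\by^*$, and convexity, give
\begin{equation}\label{growth}
\frac{\delta\alpha^*}{5f_0}\|\by_k-\by^*\|^2\le\Delta(\by_k)\le\|\nabla f(\by_k)\|\,\|\by_k-\by^*\|.
\end{equation}
Hence $\|\nabla f(\by_k)\|^2\ge\frac{\delta\alpha^*}{5f_0}\Delta(\by_k)$. Now \eqref{descent} yields
\[
\|\nabla f(\by_k)\|^2\le\Delta(\by_k)\le f_0\exp\Bigl(-\frac{k\delta\alpha^*}{5f_0}\Bigr),
\]
and we apply Theorem~\ref{minimizer}.

(ii) Let $\delta':=\delta/(1-2/\log n)$, which is at most $1/\sqrt6$ for large $n$. Let
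$x:=\tau(\delta')-1\ge\frac12$, and define
\[
B_1:=\diag(1,-x,-x,0,\dots,0),\qquad B_2:=\diag(0,1,-1,0,\dots,0).
\]
Set $A_i:=B_i^0/\|B_i^0\|_F$ and
\[
X^*:=\exp_1\bigl(\log(n/\log n)B_1+B_2\bigr),\qquad\bb:=\mathcal A(X^*).
\]
The second coordinate of $\by^*$ is then $\sqrt2$.

The moment body is a triangle, with sides given by $F=xI+B_1$ and $F=I-B_1\pm(1+x)B_2$. The norms
$\|F^0\|_F$ are at most $\sqrt{1+2x^2}$ and $\sqrt{2+(1+2x)^2}=1/\delta'$ respectively. For large $n$,
the last $n-3$ diagonal entries of $X^*$ add up to at least $1-2/\log n=\delta/\delta'$. The distance
from $\bb$ to the sides is therefore at least
\[
\frac{\delta}{\delta'}\min\Bigl\{\frac{x}{\sqrt{1+2x^2}},\delta'\Bigr\}=\delta,
\]
where we used $x/\sqrt{1+2x^2}\ge1/\sqrt6$. So Assumption~\ref{ass} holds.

We have $0<b_2\le X^*_{22}\le\sigma$, where $\sigma:=4n^{-1}(\log n/n)^x$. On $[\sqrt6,\infty)$ the map
$1/\delta\mapsto\tau(\delta)$ has derivative less than $1$, so that
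$x+1\ge\tau-2/(\delta\log n)$. Consequently
\[
\frac1{2\sigma}\ge\tfrac18e^{-2/\delta}(n/\log n)^\tau\ge(cn/\log n)^\tau.
\]
The function $\Tr(A_2X(\by))$ vanishes for $y_2=0$, and its derivative in $y_2$ lies in $[0,\frac12]$.
Hence a step \eqref{gd} sends a second coordinate $y_2\ge0$ into $[0,y_2+2\sigma]$. For
$k\le1/(2\sigma)$ this coordinate is thus at most $1$, and $\|\by_k-\by^*\|\ge\sqrt2-1$. By
\eqref{growth} and Theorem~\ref{minimizer}, $\|\nabla f(\by_k)\|\ge c\,\alpha^*/R>n^{-\tau-1}$ for
large $n$.
\end{proof}

\subsection{An exponent independent of the margin}

The gradient method is slowed down by a single flat direction. Krylov methods, in contrast, pay little
for a few small eigenvalues \cite{al86}. We therefore take Newton steps within a ball of fixed radius,
as in \cite{cmtv17,cjjjlst20}. Each step is restricted to a Krylov space \cite{glrt99}, which is built
from differences of gradients \cite{b87}. We add a radial correction, which keeps the iterates in
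\[
\mathscr T:=\{\by\in\mathscr S:Z(\by)\le3\Lambda\}.
\]
Let
\[
a:=\frac1{27R\Lambda},\qquad J:=\lceil8R^5/\sqrt a\,\rceil.
\]
By Lemma~\ref{few}, at each point of $\mathscr T$ the Hessian has at most $R^4$ eigenvalues below $a$.

\begin{algorithm}\label{algo}
The inputs are $n$, $\delta$, $\epsilon$ and a difference step $\omega>0$. Start from $\by=0$ and
repeat the following steps.
\begin{enumerate}
\item {\bf (Test)} Compute $\bg:=\nabla f(\by)$. If $\|\bg\|\le\epsilon$, return $\by$.
\item {\bf (Krylov space)} Set $\bq_1:=\bg/\|\bg\|$. For $j=1,2,\dots$ compute
$\bw_j:=(\nabla f(\by+\omega\bq_j)-\bg)/\omega$. Stop if $j=J$ or if $\bw_j$ lies in the span of
$\bq_1,\dots,\bq_j$. Otherwise obtain $\bq_{j+1}$ by orthonormalizing $\bw_j$ against these vectors.
\item {\bf (Newton step)} Minimize $\widetilde Q(\bh):=\bg^T\bh+\sum_j(\bw_j^T\bh)(\bq_j^T\bh)$ over
the vectors $\bh$ in the span of the $\bq_j$ with $\|\bh\|\le\frac12$. Set $\bz:=\by+\bh$.
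\item {\bf (Radial correction)} By $\lceil\log_2R\rceil$ bisections on the sign of
$\bz^T\nabla f(\beta\bz)$, enclose the minimizer $\beta^*$ of $f(\beta\bz)$ on $[0,1]$ in a subinterval
of length at most $1/R$. With $\beta$ its right endpoint, set $\by:=\beta\bz$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{step}
There is $\omega>0$, depending only on $n,\delta,\epsilon$, with the following property. If
$\by\in\mathscr T$ and $\|\bg\|>\epsilon$, then steps 2 and 3 produce $\bz$ with
$f(\bz)\le f(\by)-\Delta(\by)/(24R)$.
\end{lemma}

\begin{proof}
Let $G:=\nabla^2f(\by)$ and $Q(\bh):=\bg^T\bh+\bh^TG\bh$. Let $\bh^*$ minimize $Q$ on the ball
$\|\bh\|\le\frac12$. On this ball Lemma~\ref{lines} gives
\[
3Q(\bh/3)\le f(\by+\bh)-f(\by)\le Q(\bh).
\]
The ball contains $(\by^*-\by)/(4R)$, where the middle term is at most $-\Delta(\by)/(4R)$ by
convexity. Hence
\begin{equation}\label{model}
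Q(\bh^*)\le-\frac{\Delta(\by)}{12R}\le-\frac{\epsilon^2}{12R},
\end{equation}
and it suffices to show that the computed step satisfies $Q(\bh)\le\frac12Q(\bh^*)$.

\smallskip\noindent{\bf A polynomial step.}
The optimality conditions give $\bh^*=-\frac12(G+\nu I)^{-1}\bg$, where either $\nu=0$, or $\nu>0$ and
$\|\bh^*\|=\frac12$. Thus $0\le\nu\le\|\bg\|\le\sqrt2$. The eigenvalues $\lambda_i$ of $G$ lie in
$[e^{-3R},\frac12]$ by Lemma~\ref{known}. With $T_l$ the Chebyshev polynomial of degree
$l:=\lceil2R^5/\sqrt a\rceil$, define
\[
P(t):=\frac{T_l\bigl(\frac{1+a-2t}{1-a}\bigr)}{T_l\bigl(\frac{1+a}{1-a}\bigr)}
\prod_{\lambda_i<a}\Bigl(1-\frac t{\lambda_i}\Bigr).
\]
Its degree is at most $l+R^4\le J/2$. It vanishes at the eigenvalues below $a$. On $[a,1]$ the quotient
is bounded in modulus by $2e^{-2l\sqrt a}$ and each other factor by $e^{3R}$, so that
$|P|\le2e^{-R^5}\le\frac12$. All roots of $P$ are real and at least $e^{-3R}$, or at least $a$, and
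$P(0)=1$. In particular $P(-\nu)\ge1$. It follows that
\[
\psi(t):=-\frac{1-P(t)^2/P(-\nu)^2}{2(t+\nu)}
\]
is a polynomial of degree less than $J$, whose coefficients are bounded in terms of $n$ and $\delta$.

In an eigenbasis of $G$, the vector $\bh^\circ:=\psi(G)\bg$ has coordinates $\theta_ih_i^*$ with
$\theta_i\in[\frac34,1]$. So it lies in the ball. In this basis $Q$ is a sum of convex functions
$Q_i(h_i)=g_ih_i+\lambda_ih_i^2$, with $Q_i(0)=0$ and $Q_i(h_i^*)\le0$. Hence
$Q(\bh^\circ)\le\frac34Q(\bh^*)$.

\smallskip\noindent{\bf Finite differences.}
Let $\widetilde G:=G+\sum_j(\bw_j-G\bq_j)\bq_j^T$, so that $\widetilde G\bq_j=\bw_j$. The span of the
$\bq_j$ is the span of $\bg,\widetilde G\bg,\dots,\widetilde G^{J-1}\bg$. It therefore contains
$\psi(\widetilde G)\bg$, and on it $\widetilde Q(\bh)=\bg^T\bh+\bh^T\widetilde G\bh$. By \eqref{third},
smoothness and polarization, the third derivative of $f$ is bounded by an absolute constant. Hence
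$\|\widetilde G-G\|_{\rm op}\le C\sqrt J\,\omega$.

Consequently, for $\omega\le1$, we have $|\widetilde Q-Q|=O(\omega)$ on the feasible set of step 3, and
the radial projection of $\psi(\widetilde G)\bg$ on the ball is a feasible point at distance
$O(\omega)$ from $\bh^\circ$. Here the implied constants depend only on $n$ and $\delta$. The computed
step thus satisfies $Q(\bh)\le\frac34Q(\bh^*)+O(\omega)$. By \eqref{model}, this is at most
$\frac12Q(\bh^*)$ when $\omega$ is small enough in terms of $n,\delta,\epsilon$.
\end{proof}

\begin{theorem}[gradient complexity]\label{fast}
With $\omega$ as in Lemma~\ref{step}, Algorithm~\ref{algo} returns $\by$ with
$\|\nabla f(\by)\|\le\epsilon$ after at most
\[
\boxed{C\,R^{13/2}\Bigl(\sqrt{n/\delta}+e^{2/\delta}\Bigr)\log\frac R\epsilon}
\]
evaluations of $\nabla f$. For $\delta\ge4/\log n$ this is at most
$C\sqrt n\,(\log n)^{14}\log(1/\epsilon)$.
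\end{theorem}

\begin{proof}
The origin belongs to $\mathscr T$. Suppose that $\by\in\mathscr T$ and that the algorithm does not
stop. Lemma~\ref{step} gives $\bz\in\mathscr S$. Since $\beta^*\le\beta\le1$, convexity gives
$f(\beta\bz)\le f(\bz)$. By optimality of $\beta^*$, the point $\beta^*\bz$ satisfies the hypothesis of
Lemma~\ref{partition}. As $\|A(\beta\bz)-A(\beta^*\bz)\|_{\rm op}\le1$, we get
$Z(\beta\bz)\le eZ(\beta^*\bz)\le3\Lambda$.

So all iterates lie in $\mathscr T$, and each iteration multiplies $\Delta$ by at most $1-1/(24R)$. By
\eqref{descent}, the algorithm stops within $\lceil24R\log(\epsilon^{-2}\log n)\rceil$ iterations. Each
of them uses $O(J)=O(R^{11/2}\sqrt\Lambda)$ gradients, and we conclude with \eqref{Lambda}. For
$\delta\ge4/\log n$ we have $e^{2/\delta}\le\sqrt n$ and $R\le\log^2n$.
\end{proof}

\subsection{Small margins}

For smaller margins we use the fact that a whitened moment body cannot contain a large ball of high
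dimension. The proof is a Gaussian mean width comparison, familiar from the theory around Dvoretzky's
theorem.

\begin{proposition}\label{small}
Assumption~\ref{ass} implies $m\le\pi n/\delta^2$. Consequently
$C\min\{n/\delta^2,n^2\}\log(R/\epsilon)$ gradient evaluations suffice to find $\by$ with
$\|\nabla f(\by)\|\le\epsilon$.
\end{proposition}

\begin{proof}
Let $Y$ be a standard Gaussian vector in the Euclidean space $(\S^n,\|\cdot\|_F)$. It is known that
$\mathbb E\lambda_{\max}(Y)\le\sqrt{2n}$, see \cite{ds01}. The vector $\bv:=\mathcal A(Y)$ is standard
Gaussian in $\R^m$, and $A(\bv)=\mathbb E[Y\mid\bv]$. By \eqref{margin} and Jensen's inequality,
\[
\delta\sqrt{2m/\pi}=\delta\,\mathbb E\|\bv\|_1/\sqrt m\le\delta\,\mathbb E\|\bv\|
\le\mathbb E\lambda_{\max}(A(\bv))\le\sqrt{2n}.
\]
Also $m\le n^2$. The ball of radius $R$ around the origin contains $\by^*$, and $0\le f\le3R$ on it.
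Among the first $k$ query points of the center of gravity method on this ball, one satisfies
$\Delta\le6R(1-1/e)^{k/m}$ \cite[Thm.~2.1]{b15}. We conclude with \eqref{descent}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We now allow any randomized algorithm which knows $n,m,\bb,\delta$, and which accesses the matrices
$A_i$ by evaluating $A(\by)$ or $\mathcal A(X)$ at arguments of its choice. We call each such
evaluation a query. All other computations are free. A value of $f$ costs one query and a gradient
costs two.

\begin{theorem}[optimality]\label{lower}
Let $n$ be larger than an absolute constant, and let $\epsilon\le n^{-9}$. Suppose that, for all data
satisfying Assumption~\ref{ass}, an algorithm makes at most $T$ queries and returns $\by$ with
$\|\nabla f(\by)\|\le\epsilon$ with probability at least $2/3$.
\begin{enumerate}
\item[(i)] If $\delta\le1/30$, then $T\ge c\sqrt n/\log n$.
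\item[(ii)] If $\delta\le1/(350\log n)$, then $T\ge c\min\{n/(\delta\log n)^2,\,n^2\}$.
\end{enumerate}
\end{theorem}

These bounds match Theorem~\ref{fast} and Proposition~\ref{small} up to logarithmic factors. In the
proof we hide an orthogonal matrix in the data, in such a way that the maximal entropy reveals its
determinant. The conditioning argument of the next lemma is the hidden Haar method of \cite{dem26}, and
the determinant of a random orthogonal matrix is used as a hard problem in \cite{acf26}.

\begin{lemma}\label{det}
Let $S$ be a Haar-distributed orthogonal matrix of size $M$. An algorithm making fewer than $M$
products of $S$ or $S^T$ with vectors guesses $\det S$ with probability at most $1/2$.
\end{lemma}

\begin{proof}
Fix the random choices of the algorithm. After $j$ products, the answers specify $S$ on a subspace
$V_j$ of dimension at most $j$. Given these answers, $S$ restricts to a uniformly distributed isometry
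from $V_j^\perp$ onto $(SV_j)^\perp$. Indeed, the next product reveals at most the image or the
preimage of one already chosen vector under this isometry. Conditioning on it leaves a uniform isometry
between the orthogonal complements, and the assertion follows by induction. As long as
$V_j^\perp\ne\{0\}$, composing with a reflection of $V_j^\perp$ preserves the conditional distribution
and changes the sign of the determinant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
We choose the parameters
\[
\begin{array}{llll}
\text{(i)}&k:=1,&L:=\log n,&\theta_0:=1/3,\\[2pt]
\text{(ii)}&k:=\lfloor\min\{n/6,(350\,\delta\log n)^{-2}\}\rfloor,&L:=5\log n,&\theta_0:=1/(7L).
\end{array}
\]
In both cases $\delta_1:=\theta_0/(10\sqrt k)\ge\delta$. Set
\[
R_1:=\frac{\log n}{\delta_1},\qquad\kappa:=\frac{e^L-1}{L},\qquad
M:=\Bigl\lfloor\min\Bigl\{\frac{kn}2,\sqrt{\frac{\kappa}{10^5R_1}}\Bigr\}\Bigr\rfloor.
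\]
Note that $R_1\le350\sqrt n\log^2n$. For large $n$, we have $M\ge c\sqrt n/\log n$ in case (i) and
$M=\lfloor kn/2\rfloor$ in case (ii). It is therefore enough to prove that $T\ge M-1$.

\smallskip\noindent{\bf The data.}
Split the $n$ indices into blocks $\mathcal I_0,\mathcal I_1,\mathcal I_2$ of size $k$ and a block
$\mathcal I_3$ of size $n-3k\ge n/2$. Let $D$ be diagonal, equal to $L$ on $\mathcal I_0$, to $L-1$ on
$\mathcal I_1$, and to zero elsewhere. Choose $M$ positions in $\mathcal I_0\times\mathcal I_3$. For
$\bz\in\R^M$, let $E_0(\bz)$ be the symmetric matrix with entries $z_j/\sqrt2$ at these positions and
their transposes, and zeros elsewhere. Define $E_2(\bz)$ likewise with
$\mathcal I_2\times\mathcal I_3$. For an orthogonal matrix $S$ of size $M$, let $m:=M+1$ and
\[
A(t,\bz):=t\,\frac{D^0}{\|D^0\|_F}+E(\bz),\qquad
E(\bz):=E_0\Bigl(\frac{\bz-S\bz}2\Bigr)+E_2\Bigl(\frac{\bz+S\bz}2\Bigr).
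\]
By the parallelogram law this is an isometry into the traceless matrices. A query can be answered with
one product by $S$ or $S^T$. Let $\be$ be the first basis vector of $\R^M$, and set
\[
\bar\by:=(\|D^0\|_F,0),\qquad\bar\bb:=\mathcal A(\exp_1D),\qquad
\rho:=\frac1{\Tr\exp D},\qquad\bb:=\bar\bb+\rho\,(0,\be).
\]
Neither $\bb$ nor $f(\bar\by)$ depends on $S$.

\smallskip\noindent{\bf The margin.}
Since $n\le e^L$, we have $ke^L\le1/\rho\le(2+1/e)ke^L$. So $\exp_1D$ has mass at least $0.4$ on
$\mathcal I_0$ and at least $1/7$ on $\mathcal I_1$. In case (i) it also has mass at least $1/3$ on the
other indices. Hence $\theta:=\Tr(D\exp_1D)/L$ lies in $[\theta_0,1-\theta_0]$. Write a general
direction as $\bv=(s\|D^0\|_F/L,\bz)$, and let
\[
\Phi:=\lambda_{\max}(A(\bv))-\bar\bb^T\bv=\lambda_{\max}\bigl(s(D/L-\theta I)+E(\bz)\bigr).
\]
The last matrix has $s(1-\theta)$ and $-s\theta$ among its diagonal entries, so $\Phi\ge\theta_0|s|$.
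The matrix $E(\bz)$ has rank at most $4k$, a symmetric spectrum and Frobenius norm $\|\bz\|$, so
$\Phi\ge\|\bz\|/(2\sqrt k)-|s|$. Therefore
\[
\|\bv\|\le\sqrt{2k}\,|s|+2\sqrt k\,(\Phi+|s|)\le\frac{5\sqrt k}{\theta_0}\Phi=\frac{\Phi}{2\delta_1}.
\]
Thus $\bar\bb$ has margin at least $2\delta_1$. Since $\rho\le\delta_1$ for large $n$, the target $\bb$
has margin at least $\delta_1$. In particular Assumption~\ref{ass} holds. Both $\by^*$ and $\bar\by$,
which is the minimizer for the target $\bar\bb$, have norm at most $R_1$.

\smallskip\noindent{\bf The optimal value.}
Let $\Gamma:=f(\bar\by)-f(\by^*)$. We have $\nabla f(\bar\by)=-\rho(0,\be)$. For $\bh=(t,\bz)$, formula
\eqref{hess} gives
\[
\bh^T\nabla^2f(\bar\by)\bh=\sigma t^2+\tfrac14\rho\kappa\|\bz-S\bz\|^2+\tfrac14\rho\|\bz+S\bz\|^2
\]
for some $\sigma\ge0$. An orthogonal matrix of determinant $-1$ has the eigenvalue $-1$, and we
distinguish two cases.

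If $\det(-S)=-1$, there is a unit vector $\bx$ with $S\bx=\bx$. Choose its sign so that
$\xi:=\be^T\bx\ge0$. The upper bound of Lemma~\ref{lines} with $\bh=(0,\xi\bx/2)$ gives
\begin{equation}\label{plus}
\Gamma\ge\rho\,\xi^2/4.
\end{equation}
If $\det(-S)=1$, then $S(I-2\be\be^T)$ fixes a unit vector $\bx$, again with $\xi:=\be^T\bx\ge0$. This
means that $2\xi\be=\bx-S^T\bx$. Write $\by^*-\bar\by=(t,\bz)$ and $u:=\frac12\|\bz-S\bz\|$, so that
$\xi\,\be^T\bz\le u$. For $\xi>0$, the lower bound of Lemma~\ref{lines} gives
\begin{equation}\label{minus}
\Gamma\le\frac{\rho u}{\xi}-\frac{\rho\kappa u^2}{5R_1}\le\frac{5\rho R_1}{4\kappa\xi^2}.
\end{equation}

Now let $S$ be Haar-distributed, and choose $\bx$ uniformly among the unit fixed vectors before
adjusting its sign. In both cases the matrix fixing $\bx$ is uniformly distributed on a connected
component of the orthogonal group. Its law is invariant under conjugation, so $\bx$ is uniform on the
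sphere, up to sign. A coordinate of a uniform unit vector has density at most $\sqrt{M/(2\pi)}$. Hence
$\xi\ge1/(10\sqrt M)$ with probability at least $0.9$. Let $\Gamma_0:=\rho/(400M)$. On this event,
\eqref{plus}, \eqref{minus} and the choice of $M$ give
\[
\Gamma\ge\Gamma_0\ \text{ if }\det(-S)=-1,\qquad\Gamma\le\Gamma_0/2\ \text{ if }\det(-S)=1.
\]

\smallskip\noindent{\bf The reduction.}
Suppose that the algorithm returns $\by$ with $\|\nabla f(\by)\|\le\epsilon$. Then
$\delta_1\|\by\|\le f(\by)\le\log n+\epsilon\|\by\|$, so that $\|\by\|\le2R_1$ and
$\Delta(\by)\le3\epsilon R_1$. Since $\rho\ge n^{-6}$ and $M\le n^2$, this is less than $\Gamma_0/2$
for large $n$. With one more query we can test whether $f(\bar\by)-f(\by)>\Gamma_0/2$. This test finds
$\det S$ with probability at least $\frac23-\frac1{10}>\frac12$. By Lemma~\ref{det}, $T+1\ge M$.
\end{proof}

\section{Conclusion}

After whitening, the condition number of the log-partition function can indeed grow like a power of $n$
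whose degree is proportional to $1/\delta$, and the gradient method pays this price with the exponent
$\tau(\delta)$. The cause lies in a polylogarithmic number of directions. A method that handles them
separately needs about $\sqrt n$ gradients at every fixed margin, and this is optimal. The problem
becomes harder for all first-order methods at margins of order $1/\log n$.

Several points remain open. We have not proved that $\tau(\delta)$ is sharp for $\delta\ge1/\sqrt6$. The
exponents in Theorem~\ref{sublevel} and Example~\ref{ex:sub} differ by $\sqrt2$. The complexity is not
determined for $1/350<\delta\log n<4$. Our bounds are worst-case statements for large $n$: we have not
optimized constants or logarithmic factors, and we have not tested Algorithm~\ref{algo} numerically. It
would be interesting to know whether the L-BFGS method used in \cite{h25} also benefits provably from
the small number of flat directions.

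\end{document}
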